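\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}

\newcommand{\K}{\mathbb{K}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\vx}{\mathsf{x}}
\newcommand{\vy}{\mathsf{y}}
\newcommand{\vz}{\mathsf{z}}
\newcommand{\ve}{\mathsf{e}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\sO}{\tilde{O}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\HP}{\mathcal{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\aR}{\widetilde{\mathrm{R}}}
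\newcommand{\bR}{\underline{\mathrm{R}}}
\newcommand{\quo}{\mathbin{\mathrm{quo}}}
\newcommand{\eps}{\varepsilon}

\title{Rectangular matrices with displacement structure:\\
tight bounds and the cost of determinism over the complex numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khichane and Neiger solve linear systems and compute nullspaces for $m\times n$
Toeplitz-like, Vandermonde-like, and Cauchy-like matrices of displacement rank
$\alpha$ deterministically, in $\sO(\alpha^{\omega-1+\eps}(m+n))$ field
operations. We study how far the exponent of $\alpha$ can be lowered. Write the
aspect ratio of the matrix as $\alpha^\sigma$ and let
$\theta(\sigma)=\omega(1+\sigma,1,1)-1-\sigma$, where
$\omega(\cdot,\cdot,\cdot)$ is the exponent of rectangular matrix
multiplication. This function goes from $\omega-1$ down to $1$ as $\sigma$
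grows. Over any infinite field, we solve both problems deterministically in
$\sO(\alpha^{\theta(\sigma)+\eps}(m+n))$ operations. Conversely, for
$\alpha\ge100$, computation trees over an algebraically closed field of
characteristic zero need $\Omega(\alpha^{\theta(\sigma)}(m+n))$ operations to
find the rank. When $m\ge2n$, deterministic trees need that many merely to decide
whether the homogeneous system has a nonzero solution, whereas a Las Vegas
algorithm decides this, and finds such a solution, in
$\sO(\alpha^{\omega-1+\eps}n+\alpha m)$ operations. Hence, unless $\omega=2$, the
exponent $\omega-1$ is not optimal for very rectangular matrices, and over $\C$
the search for a nonzero solution cannot be derandomized without a polynomial
loss.
\end{abstract}

\noindent\textbf{Key words.} structured matrices, displacement rank, nullspace,
lower bounds, computation trees, derandomization, rectangular matrix
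multiplication

\smallskip
\noindent\textbf{MSC codes.} 68Q17, 68W30, 15B05

\section{Introduction}
\label{sec:intro}

Many fast algorithms in exact linear algebra start by multiplying the input by a
random matrix, which puts it in general position. It is natural to ask whether
this step can be removed at no cost. For matrices of low displacement rank,
Khichane and Neiger \cite{KN26} recently matched the best randomized bound with a
deterministic algorithm. In this article we show for which shapes their bound is
optimal, we improve it for the other shapes, and we exhibit structured problems
on which no deterministic algorithm keeps up with randomized ones, unless
$\omega=2$.

\paragraph{The displacement structure}
Let $\K$ be a field. We write $Z$ for the down-shift matrix (ones on the
subdiagonal, zeros elsewhere), of the size required by the context, and $D(\vx)$
for the diagonal matrix built on a list $\vx$. Following \cite{KKM79,Pan01}, we
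consider three operators on matrices $A\in\K^{m\times n}$:
\[
  \phi_{\rm T}(A)=A-ZAZ^\T,\qquad
  \phi_{\rm V}(A)=A-D(\vx)AZ^\T,\qquad
  \phi_{\rm C}(A)=D(\vx)A-AD(\vy).
\]
The $m+n$ points in $\vx\in\K^m$ and $\vy\in\K^n$ are pairwise distinct. These
operators are invertible and define the Toeplitz-like, Vandermonde-like, and
Cauchy-like structures, respectively. A \emph{generator of length $\alpha$} for
$A$ is a pair $(G,H)\in\K^{m\times\alpha}\times\K^{n\times\alpha}$ with
$\phi(A)=GH^\T$. It describes $A$ by $\alpha(m+n)$ field elements.

\paragraph{Problem and context}
In the next two problems, the operator $\phi$ is a fixed parameter, and $A$ is
given by a generator of length $\alpha$, with $2\le\alpha\le\min(m,n)$.

\begin{problem}[Nontrivial solution]
\label{pbm:solve}
Given $A$ and $v\in\K^m$, return a nonzero $u\in\K^n$ such that $Au=v$, or report
that there is none.
\end{problem}

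\begin{problem}[Nullspace]
\label{pbm:kernel}
Given $A$, return its rank and a displacement generator of a matrix whose columns
are a basis of $\ker A$.
\end{problem}

The word ``nonzero'' in Problem~\ref{pbm:solve} only matters when $v=0$. This is
the specification of the Las Vegas solver of Bostan, Jeannerod, Mouilleron, and
Schost \cite{BJMS17}, and the algorithm of \cite{KN26} meets it as well.
Throughout, $\omega$ is the \emph{infimum} of the feasible exponents for matrix
multiplication over $\K$, $\eps>0$ is an arbitrary constant, and $\sO(\cdot)$
hides factors polylogarithmic in $m+n$.

\paragraph{Known upper bounds}
Problem~\ref{pbm:solve} was solved by Las Vegas algorithms in
$\sO(\alpha^{\omega-1+\eps}(m+n))$ operations in \cite{BJS08,BJMS17}. The same
bound is reached deterministically in \cite{KN26}, for both problems and over
every field. It charges a rectangular matrix as much as a square one of the
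larger dimension. Rectangular matrix multiplication has recently been applied to
a different task, the product of a square Toeplitz-like matrix by a dense matrix
\cite{BKP26}.

\paragraph{Known lower bounds}
For dense matrices, computing a nullspace basis is as hard as matrix
multiplication \cite{BKL91}. Lickteig \cite{Lic90} obtained such bounds for
decision problems, including rank tests, by a differential method. Related
results concern nonzero polynomials in determinantal ideals \cite{And22} and the
deterministic verification of real matrix products \cite{Che26}. A lower bound
for verification can separate deterministic from Monte Carlo algorithms. It
cannot separate them from Las Vegas algorithms, which must certify their answer
too. For Problem~\ref{pbm:solve} with a tall matrix, both possible answers have
cheap certificates, so a different argument is needed.

\paragraph{Main result}
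Let $\omega(a,b,c)$ be the exponent for multiplying an $N^a\times N^b$ matrix by
an $N^b\times N^c$ matrix. We set
\[
  p=\min(m,n),\qquad q=\max(m,n),\qquad \sigma=\log_\alpha(q/p),\qquad
  \theta(\sigma)=\omega(1+\sigma,1,1)-1-\sigma .
\]
The function $\theta$ is nonincreasing, $\theta(0)=\omega-1$, and
$\theta(\sigma)\to1$ as $\sigma\to\infty$ \cite{LR83}. Our lower bounds hold for
computation trees with field operations and zero tests (see
Section~\ref{sec:notation}).

\begin{theorem}
\label{thm:lower}
Let $\K$ be algebraically closed of characteristic zero, let $100\le\alpha\le p$,
and let $\phi$ be any of the three operators, with any choice of distinct points.
Each of the following requires at least $10^{-7}\alpha^{\theta(\sigma)}q$
arithmetic operations in the worst case:
\begin{enumerate}
\item[(i)] for $m\ge2n$, deciding deterministically whether $\ker A=\{0\}$, and
hence solving Problem~\ref{pbm:solve} deterministically;
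\item[(ii)] for all $m$ and $n$, computing the rank of $A$ by a deterministic or
Las Vegas algorithm, and hence solving Problem~\ref{pbm:kernel} by such an
algorithm.
\end{enumerate}
\end{theorem}

The exponent in this theorem is attained.

\begin{theorem}
\label{thm:upper}
Let $\K$ be infinite, with $O(q)$ distinct auxiliary points available, and let
$\phi$ be any of the three operators.
\begin{enumerate}
\item[(i)] Problems~\ref{pbm:solve} and~\ref{pbm:kernel} can be solved
deterministically in $\sO(\alpha^{\theta(\sigma)+\eps}q)$ operations. The
generator of the nullspace basis has length at most $\alpha+4$. It is
Vandermonde-like if $A$ is Cauchy-like, and Toeplitz-like otherwise.
\item[(ii)] For $m\ge n$, Problem~\ref{pbm:solve} has a Las Vegas algorithm using
$\sO(\alpha^{\omega-1+\eps}n+\alpha m)$ operations.
\end{enumerate}
\end{theorem}

Over $\C$, the optimal exponent of $\alpha$ for Problem~\ref{pbm:kernel} is thus
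$\theta(\sigma)$, for every shape. The exponent of \cite{KN26} is optimal when
$q/p$ is bounded. If $\omega>2$, it is not optimal for large $\sigma$.

Theorem~\ref{thm:upper}(ii) is a routine random compression. Its role is to give
the following separation, since \eqref{eq:theta} below yields
$\theta(\omega-2)\ge1+\omega(\omega-2)/3$.

\begin{corollary}
\label{cor:gap}
Let $\K$ be algebraically closed of characteristic zero, and assume $\omega>2$.
For $\alpha$ large enough, $n\ge\alpha$, and $m=\lceil\alpha^{\omega-2}n\rceil$,
Problem~\ref{pbm:solve} has a Las Vegas algorithm of cost
$\sO(\alpha^{1+\eps}m)$, while every deterministic computation tree for it has
cost $\Omega(\alpha^{1+\omega(\omega-2)/3}m)$.
\end{corollary}

The first cost is almost linear in the input size, and the gap is a fixed power
of that size when $n\le\alpha^{O(1)}$. If instead $\omega=2$, then $\theta=1$ and
all the bounds above collapse to almost the input size. We prove nothing about
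the value of $\omega$.

\paragraph{Overview of the approach}
The hard instances are overdetermined Hermite--Pad\'e systems $b\lambda+c\mu=0$,
where $b$ and $c$ are row vectors of polynomials. We study inputs $c=bX+w$, with
$X$ a polynomial matrix of low degree and $w$ a small perturbation.

The first step is topological. The set of $w$ for which the system has only the
zero solution has compactly supported cohomology in a very low degree; we detect
it by an Euler class. A deterministic tree partitions this set, so one of its
leaves inherits such cohomology. This forces the zero tests on the way to that
leaf to contain almost as many independent equations as $w$ has coordinates. A
Las Vegas algorithm escapes here because it may fail on the offending leaves.

The second step is algebraic. The equations just found may vanish to any order at
$w=0$, so their derivatives there may carry no information. We differentiate them
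along a suitable arc instead. In the limit, this gives a border rank
decomposition for most of the product $(b,X)\mapsto bX$, which contains about
$p/\alpha$ independent rectangular matrix products.

Several ingredients have precedents. Following topological invariants down a tree
goes back to \cite{BLY92,Yao97}. Cohomology bounds the number of equations of
determinantal varieties in \cite{BS90}, and the length of affine stratifications
in \cite{RV04}. Independence is meant in the sense of Northcott and Rees
\cite{NR54}. The second step extends the differential method of
\cite{Lic90,BKL91} to equations that need not cut out the variety $c=bX$.

For the upper bound, we extract a row basis and hand it to the algorithm of
\cite{KN26}. The extraction scans all rows by divide and conquer, but its
transformations are only as large as the number of independent rows found.
Applying them to the remaining rows is then a rectangular product.

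\paragraph{Perspectives}
Theorem~\ref{thm:lower}(i) uses homogeneous systems. We prove no lower bound for
the weaker specification in \cite[Problem~1]{KN26}, which accepts $u=0$ when
$v=0$, nor for Problem~\ref{pbm:solve} when $m<2n$. Our lower bounds constrain
every algorithm that is valid over all fields, as that of \cite{KN26} is. They
leave open what can be done specifically over the reals or in positive
characteristic.

\paragraph{Outline}
Section~\ref{sec:notation} fixes the model and recalls facts on rectangular
products. Section~\ref{sec:instances} relates the three structures and builds the
hard instances. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}, and
Theorem~\ref{thm:upper} in Section~\ref{sec:upper}.

\section{Notation}
\label{sec:notation}

We write $\K[x]_{<d}$ for the polynomials of degree less than $d$, $\quo$ for the
quotient in Euclidean division, $\ve_i$ for the $i$th unit vector, and
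$\mathbf{1}$ for the all-ones vector. Submatrices are written $A_{IJ}$, $A_{I*}$,
and $A_{*J}$. For a list $\vx$ of length $m$, $V(\vx)=[x_i^{j-1}]$ is the
$m\times m$ Vandermonde matrix and $\vx^k$ is the vector $[x_i^k]_i$. Polynomial
multiplication, division, evaluation, and interpolation take quasilinear time. So
does the product of a vector by $V(\vx)^{\pm1}$ or their transposes. The product
of a vector by $A$ or $A^\T$ costs $\sO(\alpha q)$ \cite{Pan01}.

A \emph{computation tree} is a finite tree whose inner nodes either apply one of
$+,-,\times,/$ to inputs, constants of $\K$, or earlier results, or branch on
whether such a value is zero \cite[Chap.~4]{BCS97}. No input may cause a division
by zero. The cost is the largest number of arithmetic nodes met by an input. The
tree may depend arbitrarily on $m,n,\alpha,\vx,\vy$. A \emph{Las Vegas algorithm}
is a probability distribution on finitely many trees that may answer ``fail'' but
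are never wrong, such that each input fails with probability at most $1/2$. Its
cost is the largest cost of these trees.

We identify bilinear maps with tensors, and write $\mathrm{R}$, $\bR$, and
$\aR(T)=\lim_k\mathrm{R}(T^{\otimes k})^{1/k}$ for rank, border rank, and
asymptotic rank. One has $\aR\le\bR$ \cite[Chap.~15]{BCS97}. The product of an
$a\times b$ matrix by a $b\times c$ matrix is $\langle a,b,c\rangle$, and
$d\odot T$ is the direct sum of $d$ copies of $T$.

By Strassen's spectral theorem \cite{Str88}, $\aR(T)$ is the maximum value at $T$
of the normalized functionals that are additive, multiplicative, and monotone
under restriction. For matrix products, this gives a compact set
$\Xi\subset[0,1]^3$, stable under permutations of coordinates, such that
\begin{equation}
\label{eq:spectrum}
  \aR(d\odot\langle a,b,c\rangle)=d\max_{\xi\in\Xi}a^{\xi_1}b^{\xi_2}c^{\xi_3},
  \qquad
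  \omega(a,b,c)=\max_{\xi\in\Xi}(a\xi_1+b\xi_2+c\xi_3).
\end{equation}
Since $d\odot\langle1,1,1\rangle$ is a restriction of $\langle d,d,1\rangle$, any
two coordinates of $\xi\in\Xi$ have sum at least $1$. By \eqref{eq:spectrum},
$\theta$ is nonincreasing and $1$-Lipschitz. The size of the factors, and
averaging over permutations, give respectively
\begin{equation}
\label{eq:theta}
  \theta(\sigma)\ge1
  \qquad\text{and}\qquad
  \theta(\sigma)\ge\omega(1+\sigma/3)-1-\sigma\ge\omega-1-\sigma .
\end{equation}

\section{Structured matrices and Hermite--Pad\'e systems}
\label{sec:instances}

In this section we recall how to pass from one structure to the next, which
serves for both bounds. We then define the hard instances.

\subsection{Changing the displacement structure}

The use of Vandermonde multipliers for this purpose is due to Pan \cite{Pan90}.

\begin{lemma}
\label{lem:change}
Let $V=V(\vx)$ and $W=V(\vy)$. For every $A\in\K^{m\times n}$,
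\begin{align}
  \phi_{\rm V}(VA)&=V\phi_{\rm T}(A)-\vx^m\,(\ve_m^\T AZ^\T),\label{eq:TV}\\
  \phi_{\rm C}(AW^{-1})&=-\phi_{\rm V}(A)ZW^{-1}
     +\bigl(D(\vx)A\ve_n-AW^{-1}\vy^n\bigr)\,(\ve_n^\T W^{-1}).\label{eq:VC}
\end{align}
Each transformation thus adds one to the length of a generator, and the new
generator is computed in $\sO(\alpha q)$ operations.
\end{lemma}

\begin{proof}
Identity \eqref{eq:TV} follows from $D(\vx)V=VZ+\vx^m\ve_m^\T$. The same relation
for $W$ gives $W^{-1}D(\vy)=ZW^{-1}+W^{-1}\vy^n\ve_n^\T W^{-1}$. From
$Z^\T Z=I-\ve_n\ve_n^\T$ we get
$D(\vx)A-AZ=-\phi_{\rm V}(A)Z+D(\vx)A\ve_n\ve_n^\T$. These two identities yield
\eqref{eq:VC}. The cost is that of $O(\alpha)$ products by Vandermonde matrices
and $O(1)$ products by $A$ or $A^\T$.
\end{proof}

\subsection{The hard instances}

Fix positive integers $a,d,s$ with $s\ge16a$. Put
\[
  M=2sd,\qquad \E=\K[x]_{<M}^{1\times a},\qquad N=\dim\E=2sad .
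\]
For $b\in\K[x]_{<M-d}^{1\times a}$ and $c\in\E$, let $\HP(b,c)$ be the
$(M+d)\times3ad$ matrix, in monomial bases, of
\[
  \K[x]_{<2d}^{a}\times\K[x]_{<d}^{a}\to\K[x]_{<M+d},
  \qquad(\lambda,\mu)\mapsto b\lambda+c\mu .
\]
For $X\in\K[x]_{<d}^{a\times a}$, the product $\Pi(b,X)=bX$ lies in $\E$. The
change of unknowns $\lambda\mapsto\lambda+X\mu$ is invertible and respects the
degree bounds. Hence
\begin{equation}
\label{eq:shift}
  \operatorname{rank}\HP(b,bX+w)=\operatorname{rank}\HP(b,w)
  \qquad\text{for all }w\in\E .
\end{equation}

\begin{lemma}
\label{lem:embed}
Assume $2a+3\le\alpha$, $3ad\le p$, and $M+d\le q/2$. For each of the three
operators, there is a generator of length $\alpha$, whose entries are affine
functions of $(b,c)$, for an $m\times n$ matrix $A$ with the same rank as
$\HP(b,c)$. If $m\ge2n$, there is also such a generator for which $A$ is injective
if and only if $\HP(b,c)$ is.
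\end{lemma}

\begin{proof}
Place $\HP(b,c)$ in the top left corner of a $q\times p$ zero matrix. For the
second claim, also fill the last $p-3ad$ columns with
$\ve_{M+d+1},\ve_{M+d+2},\dots$; there is room since $p\le q/2$. Call the result
$B$. Its columns form at most $2a+1$ runs, in which each column is the down-shift
of the previous one. So $\phi_{\rm T}(B)$ is zero outside $2a+1$ fixed columns.
These columns and the corresponding unit vectors form a generator that is affine
in $(b,c)$.

Take $A=B$ or $A=B^\T$ according to the shape, noting that $\phi_{\rm T}$ commutes
with transposition. For the other structures, take $VA$ and $VAW^{-1}$. Since $A$
itself is affine in $(b,c)$, so are the generators given by
Lemma~\ref{lem:change}. Their length is at most $2a+3$, and we pad them with zero
columns.
\end{proof}

\section{Lower bounds for systems and nullspaces}
\label{sec:lower}

This section proves the next result, from which Theorem~\ref{thm:lower} follows by
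a choice of parameters.

\begin{theorem}
\label{thm:hp}
Let $\K$ be algebraically closed of characteristic zero, and let $s\ge16a$.
Consider trees whose inputs are affine functions of $(b,c)$. Suppose that a
deterministic tree of cost $L$ decides whether $\HP(b,c)$ is injective, or that a
Las Vegas algorithm of cost $L$ computes its rank. Then
$12L\ge\aR(d\odot\langle s,a,a\rangle)$.
\end{theorem}

\subsection{Leaves and their equations}
\label{sec:leaves}

The constants of the trees and of the affine functions lie in a countable
algebraically closed subfield $\LL$ of $\K$, which we embed in $\C$. The
hypotheses are first-order statements with parameters in $\LL$, so they hold over
$\C$ as well. Likewise, the rank of a tensor with integer entries is the same over
$\K$ and $\C$. We therefore assume $\K=\C$.

Call a family of polynomials \emph{$L'$-computable} if there are polynomials
$u_1,v_1,\dots,u_{L'},v_{L'}$ with two properties. Each $u_r$ and $v_r$ is an
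$\LL$-linear combination of $1$, the variables, and the products $u_jv_j$ with
$j<r$. Each member of the family is such a combination with $j\le L'$.

Along a path of a tree, represent each value by a numerator and a denominator in
$\LL[b,c]$. This takes at most three multiplications per arithmetic node, and the
denominators are nonzero at the inputs that follow the path. Hence the set of
inputs reaching a given leaf is
\[
  \{f_1=\dots=f_t=0,\ g\ne0\},
\]
where $g$ is the product of the numerators found to be nonzero. If this set is
nonempty, then $f_1,\dots,f_t$ are $3L$-computable.

Fix complex values $b^*,X^*$ of $b,X$ whose coefficients are algebraically
independent over $\LL$, and let $\F=\LL(b^*,X^*)$. We run the trees on the inputs
$(b^*,b^*X^*+w)$ for $w\in\E\simeq\C^N$. Through this substitution, elements of
$\LL[b,c]$ are also viewed in $\F[w]$. The map $\lambda\mapsto b^*\lambda$ is
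injective on $\C[x]_{<2d}^a$, because this is an open condition defined over $\Q$
and it holds for $b_i=x^{2d(i-1)}$.

Polynomials $h_1,\dots,h_\ell\in\F[w]$ vanishing at $0$ are \emph{analytically
independent} if, for every homogeneous polynomial $\Phi$ with coefficients in
$\F[w]$ such that $\Phi(h_1,\dots,h_\ell)=0$, all coefficients of $\Phi$ vanish
at $w=0$. The next lemma is from \cite{NR54}; we recall its proof.

\begin{lemma}
\label{lem:reduction}
Let $f_1,\dots,f_t\in\F[w]$ vanish at $0$. There are analytically independent
$\Q$-linear combinations $h_1,\dots,h_\ell$ of the $f_i$ which have the same
common zeros as the $f_i$ near $0\in\C^N$.
\end{lemma}

\begin{proof}
Let $\mathfrak m$ be the maximal ideal of the local ring of $\F[w]$ at $0$, and
let $I=(f_1,\dots,f_t)$. The graded $\F$-algebra $\bigoplus_jI^j/\mathfrak mI^j$
is generated by the classes of the $f_i$. By Noether normalization, it is finite
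over a polynomial ring in the classes of sufficiently general linear combinations
$h_1,\dots,h_\ell$, whose coefficients can be taken in $\Q$. The algebraic
independence of these classes gives analytic independence. Finiteness gives
$I^{j+1}=(h)I^j+\mathfrak mI^{j+1}$ for large $j$. By Nakayama's lemma,
$I^{j+1}\subseteq(h)\subseteq I$.
\end{proof}

Call a leaf \emph{central} if its equations $f_i$ all vanish at $w=0$. (The
polynomial $g$ may vanish there too.) For each central leaf we fix
$h_1,\dots,h_\ell$ as in Lemma~\ref{lem:reduction}, and call $\ell$ the
\emph{spread} of the leaf.

\subsection{A leaf with many independent equations}

Let $U=\{w\in\E\mid\HP(b^*,w)\text{ is injective}\}$, an open subset of $\C^N$.
Below, $H_c^i$ denotes cohomology with compact supports and rational coefficients.

\begin{lemma}
\label{lem:euler}
There is an integer $i\le8a^2d$ such that $H_c^i(U)\ne0$.
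\end{lemma}

\begin{proof}
For $w\in U$, all entries $w_1,\dots,w_a$ are nonzero, and $U$ is stable under
scaling each of them by $\C^*$. So $U$ is a principal $(\C^*)^a$-bundle over an
open subset $U'$ of $P=(\PP^{M-1})^a$.

Give the Laurent polynomials the Hermitian product for which the monomials are
orthonormal, linear in the first argument. Consider the equations
\begin{equation}
\label{eq:orth}
\begin{aligned}
  \langle w_j,x^kb_i^*\rangle&=0 &&(1\le i,j\le a,\ -d<k<2d),\\
  \langle w_j,x^kw_i\rangle&=0 &&(1\le i<j\le a,\ -d<k<d).
\end{aligned}
\end{equation}
Multiplication by $x$ is an isometry. Hence \eqref{eq:orth} makes the spaces
$b^*\C[x]_{<2d}^a$, $w_1\C[x]_{<d},\dots,w_a\C[x]_{<d}$ pairwise orthogonal, and
their sum is direct. So every point of $P$ satisfying \eqref{eq:orth} lies in
$U'$.

The left-hand sides of \eqref{eq:orth} are continuous sections of the line bundles
$\mathcal O_j(1)$ and $\mathcal O_j(1)\otimes\overline{\mathcal O_i(1)}$ on $P$.
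The sum of all these bundles has rank $\kappa=a^2(3d-1)+\binom a2(2d-1)$. Its
Euler class in $H^*(P)=\Q[t_1,\dots,t_a]/(t_1^M,\dots,t_a^M)$ is
\[
  \prod_jt_j^{a(3d-1)}\prod_{i<j}(t_j-t_i)^{2d-1}.
\]
This polynomial has degree less than $5ad\le M$ in each variable, so the class is
nonzero. It restricts to zero on the closed set $P\setminus U'$, where the section
has no zero. The exact sequence
$H_c^{2\kappa}(U')\to H^{2\kappa}(P)\to H^{2\kappa}(P\setminus U')$ then shows
$H_c^{2\kappa}(U')\ne0$.

Let $i_0\le2\kappa$ be the least degree in which $H_c^*(U')$ is nonzero. For the
fiber $(\C^*)^a$, the least such degree is $a$. The structure group is connected,
so the Leray spectral sequence of $U\to U'$ with compact supports has
$E_2^{i,j}=H_c^i(U')\otimes H_c^j((\C^*)^a)$. No nonzero differential enters or
leaves the corner term $E_2^{i_0,a}$. Therefore $H_c^{i_0+a}(U)\ne0$, and
$i_0+a\le2\kappa+a\le8a^2d$.
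\end{proof}

In contrast, sets defined by few equations have no cohomology in low degree.

\begin{lemma}
\label{lem:vanish}
Let $B\subset\C^N$ be an open ball, let $h_1,\dots,h_\ell,g$ be polynomials, and
let $Y_\ell(g)=\{w\in B\mid h_1=\dots=h_\ell=0,\ g\ne0\}$. Then
$H_c^i(Y_\ell(g))=0$ for $i<N-\ell$.
\end{lemma}

\begin{proof}
The set $Y_0(g)$ is empty or a Stein manifold of dimension $N$. Its homology
vanishes above degree $N$ \cite{AF59}, and Poincar\'e duality gives the case
$\ell=0$. For $\ell>0$, the set $Y_\ell(g)$ is closed in $Y_{\ell-1}(g)$, with
complement $Y_{\ell-1}(gh_\ell)$. We conclude by induction, using the exact
sequence
\[
  H_c^i(Y_{\ell-1}(g))\to H_c^i(Y_\ell(g))\to H_c^{i+1}(Y_{\ell-1}(gh_\ell)).
  \qedhere
\]
\end{proof}

\begin{proposition}
\label{prop:leaf}
Under either hypothesis of Theorem~\ref{thm:hp}, there is a central leaf which is
reached by some input and has spread $\ell\ge N-8a^2d$.
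\end{proposition}

\begin{proof}
Choose an open ball $B$ centered at $0$, small enough for two conditions to hold.
No $w\in B$ reaches a noncentral leaf. For each central leaf, the set of $w\in B$
reaching it is $Y_\ell(g)$.

Consider first a deterministic tree deciding injectivity. By \eqref{eq:shift}, it
decides whether $w\in U$. For a node $\nu$, let $S_\nu$ be the locally closed set
of those $w\in U\cap B$ that reach $\nu$. Since $U$ is stable under positive
scaling, $U\cap B$ is homeomorphic to $U$. So $H_c^i(S_\nu)\ne0$ at the root, for
the integer $i$ of Lemma~\ref{lem:euler}. A test splits $S_\nu$ into an open part
$S'$ and a closed part $S''$. As $H_c^i(S')\to H_c^i(S_\nu)\to H_c^i(S'')$ is
exact, one of the two parts also has $H_c^i\ne0$.

Descending in this way, we reach a leaf $\nu$ with $H_c^i(S_\nu)\ne0$. The set
$S_\nu$ is nonempty, so this leaf is central and answers ``injective''. Every $w$
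that reaches it is therefore in $U$, which means that $S_\nu=Y_\ell(g)$.
Lemma~\ref{lem:vanish} gives $N-\ell\le i\le8a^2d$.

Consider now a Las Vegas algorithm for the rank. One of its trees does not fail at
$w=0$. The leaf reached is central, has $g(0)\ne0$, and answers $2ad$. By
\eqref{eq:shift}, any $w$ that reaches this leaf has all its entries in
$b^*\C[x]_{<2d}^a$. So, near $0$, the zero set of $h_1,\dots,h_\ell$ lies in a
linear space of dimension at most $2a^2d$. By Krull's height theorem,
$N-\ell\le2a^2d$.
\end{proof}

\subsection{From independent equations to matrix multiplication}

We now show that $\ell$ independent equations are as expensive as $\ell$
coordinates of the product $\Pi(b,X)=bX$. No assumption is made on their degrees
or on their orders of vanishing.

\begin{proposition}
\label{prop:tensor}
Let $h_1,\dots,h_\ell\in\LL[b,c]$ be $L'$-computable, with $\ell\ge1$. Assume
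that, viewed in $\F[w]$, they vanish at $0$ and are analytically independent. Then
there is a surjective linear map $\Lambda:\E\to\C^\ell$ such that
$\bR(\Lambda\circ\Pi)\le2L'$.
\end{proposition}

\begin{proof}
\emph{Step 1: an arc on which the $h_i$ do not depend on $(b^*,X^*)$.}
Analytic independence gives $h_1\ne0$. Put $\tau_i=h_i/h_1\in\F(w)$, so that
$\tau_1=1$, and write $\tau=(\tau_2,\dots,\tau_\ell)$. If a polynomial $\Psi$ over
$\F$ satisfies $\Psi(w,\tau)=0$, then homogenizing in $\tau$ shows that
$\Psi(0,\cdot)$ is the zero polynomial. This has two consequences. The elements
$\tau_2,\dots,\tau_\ell$ are algebraically independent over $\F$. Moreover, the
domain $\mathcal A=\F(\tau)[w]\subset\F(w)$ has an $\F(\tau)$-algebra homomorphism
to $\F(\tau)$ sending $w$ to $0$.

Embed $\F(\tau)$ in $\C$ over the countable field $\F$; from now on the $\tau_i$
are complex numbers. The algebra $\mathcal A\otimes_{\F(\tau)}\C$ defines an
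algebraic subset of $\C^N$ which contains $0$ and on which $h_i=\tau_ih_1$. Since
$h_1$ is not a zero divisor in this algebra, it vanishes identically on no
irreducible component. Take a curve through $0$ in this set on which $h_1$ is not
identically zero, and parametrize one of its branches by
$w(\eta)\in\eta\,\C[[\eta]]^N$. The series $h_1(w(\eta))$ has finite order
$k\ge1$. Taking a $k$th root of it as the new parameter, we obtain
\begin{equation}
\label{eq:arc}
  h_i(\gamma)=\tau_i\eta^k\quad(1\le i\le\ell),
  \qquad\text{where }\gamma=(b^*,\,b^*X^*+w(\eta)).
\end{equation}

\emph{Step 2: first derivatives.}
The coefficients of $b^*$ and $X^*$, together with $\tau_2,\dots,\tau_\ell$, are
algebraically independent over $\LL$. In characteristic zero, the partial
derivatives with respect to these numbers extend to $\LL$-linear derivations of
$\C$. We let them act coefficientwise on $\C((\eta))$. They then preserve
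$\eta\,\C[[\eta]]$, and they obey the chain rule for polynomials over $\LL$.

Let $J$ be the $\ell\times N$ Jacobian matrix of $(h_i)$ with respect to $c$,
evaluated at $\gamma$. The derivations
$d/d\eta,\partial/\partial\tau_2,\dots,\partial/\partial\tau_\ell$ annihilate
$b^*$. Applying them to \eqref{eq:arc} shows that the column space of $J$ contains
$k\eta^{k-1}(\tau_i)_i$ and $\eta^k\ve_2,\dots,\eta^k\ve_\ell$. Thus $J$ has rank
$\ell$.

\emph{Step 3: second derivatives.}
By the product rule and induction, the Hessian matrix of each $h_i$ has the form
$\sum_{r\le L'}\psi_{ir}(\nabla u_r\nabla v_r^\T+\nabla v_r\nabla u_r^\T)$ for
some polynomials $\psi_{ir}$. Let $\partial$ be the derivation attached to a
coefficient of $b^*$, and $\partial'$ the one attached to a coefficient of $X^*$.
Applying $\partial\partial'$ to \eqref{eq:arc}, and using $\partial'b^*=0$, gives
\[
  \bigl(J\cdot\partial\partial'(b^*X^*+w(\eta))\bigr)_i
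  =-\sum_{r\le L'}\psi_{ir}(\gamma)
   \bigl(\partial[u_r(\gamma)]\,\partial'[v_r(\gamma)]
        +\partial[v_r(\gamma)]\,\partial'[u_r(\gamma)]\bigr).
\]
So the left-hand side, as a tensor indexed by $(\partial,\partial',i)$, has rank
at most $2L'$ over $\C((\eta))$.

This remains true if $J$ is multiplied on the left by an invertible matrix. We use
the inverse of an $\ell\times\ell$ submatrix of $J$ whose determinant has minimal
order in $\eta$. By Cramer's rule, the new $J$ has entries in $\C[[\eta]]$, and it
contains an identity submatrix. Let $\Lambda$ be its value at $\eta=0$, which is
surjective. Now $\partial\partial'w(\eta)$ vanishes at $\eta=0$, and the vectors
$\partial\partial'(b^*X^*)$ are the values of $\Pi$ on pairs of basis vectors. Our
tensor thus has entries in $\C[[\eta]]$ and equals $\Lambda\circ\Pi$ at $\eta=0$.
This proves the bound on the border rank.
\end{proof}

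It remains to recover the missing coordinates. We do so by random covering, in the
spirit of \cite{KK19}. For a bilinear map $T$ and a space $\mathcal L$ of linear
forms on its target, let $T_{\mathcal L}$ be the map that outputs only a basis of
these forms.

\begin{lemma}
\label{lem:half}
Let $T=d\odot\langle s,a,a\rangle$. If $\dim\mathcal L\ge sad/2$, then
$\aR(T)\le2\,\bR(T_{\mathcal L})$.
\end{lemma}

\begin{proof}
Index the outputs of $T$ by $(t,i,j)\in\Gamma=\Z/d\times\Z/s\times\Z/a$, for the
entry $(i,j)$ of the $t$th product. Using least nonnegative representatives, give
them the distinct weights $a(st+i)+j$. Take an echelon basis of $\mathcal L$,
whose forms have distinct coordinates of lowest weight, and let $S\subseteq\Gamma$
be the set of these coordinates.

Multiply row $i$ of the $t$th left factor by $\eta^{a(st+i)}$, and column $j$ of
each right factor by $\eta^j$. Divide each basis form by $\eta$ to the power of
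its lowest weight, and let $\eta\to0$. The limit is, up to scalars, the map $T_S$
that outputs the coordinates in $S$. Hence $\bR(T_S)\le\bR(T_{\mathcal L})$.

Translating $S$ in $\Gamma$ only permutes the inputs and outputs of $T_S$. The set
$S^k$ has density at least $2^{-k}$ in $\Gamma^k$. By a union bound, more than
$2^kk\ln|\Gamma|$ independent random translates of it cover $\Gamma^k$ with
positive probability. Therefore
$\mathrm R(T^{\otimes k})\le(2^kk\ln|\Gamma|+1)\,\mathrm R(T_S^{\otimes k})$.
Taking $k$th roots gives $\aR(T)\le2\aR(T_S)\le2\bR(T_S)$.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:hp}]
Take the leaf of Proposition~\ref{prop:leaf}. Its polynomials $h_i$ are rational
combinations of the $f_i$, so they are $3L$-computable.
Proposition~\ref{prop:tensor} gives a map $\Lambda$ of rank $\ell\ge N-8a^2d$ with
$\bR(\Lambda\circ\Pi)\le6L$.

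Write the entries of $c\in\E$ as $c_j=\sum_{0\le i<s}x^{2di}c_{ij}$ with
$\deg c_{ij}<2d$. The $sad$ linear forms $c\mapsto c_{ij}(t)$, for
$t=0,\dots,d-1$, are independent. Let $\mathcal L$ be the intersection of their
span with the row space of $\Lambda$. Since $s\ge16a$,
\[
  \dim\mathcal L\ge sad-8a^2d\ge sad/2 .
\]
Restrict $b$ to the vectors $\sum_{0\le i<s}x^{2di}B_{i*}$ with
$B\in\C[x]_{<d}^{s\times a}$; these have degree less than $M-d$. On $c=bX$, the
above forms return the entries of the $d$ products $B(t)X(t)$. By interpolation,
the factors $B(t)$ and $X(t)$ are arbitrary. So, for
$T=d\odot\langle s,a,a\rangle$, the map $T_{\mathcal L}$ is a restriction of
$\Lambda\circ\Pi$. Lemma~\ref{lem:half} gives $\aR(T)\le12L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $a=\lfloor\alpha/100\rfloor$, $d=\lfloor p/\alpha\rfloor$, and
$s=\lfloor q/(5d)\rfloor$. From $q/d\ge\alpha^{1+\sigma}\ge100a$ we get
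$s\ge16a$. Also $2a+3\le\alpha$, $3ad\le p$, and $M+d\le2q/5+q/100\le q/2$. By
Lemma~\ref{lem:embed}, an algorithm of cost $L$ for either task satisfies the
corresponding hypothesis of Theorem~\ref{thm:hp}. Finally, $a\ge\alpha/200$,
$d\ge p/(2\alpha)$, and $s\ge\alpha^{1+\sigma}/10$. So \eqref{eq:spectrum} gives
\[
  12L\ge\frac{p}{2\alpha}\cdot\frac{\alpha^{\omega(1+\sigma,1,1)}}{10\cdot200^2}
      =\frac{\alpha^{\theta(\sigma)}q}{8\cdot10^5}.\qedhere
\]
\end{proof}

\section{Matching algorithms for rectangular matrices}
\label{sec:upper}

In this section $\K$ is any infinite field, and we prove
Theorem~\ref{thm:upper}. Auxiliary points are taken distinct from those of the
operator. Costs are expressed through the function
\[
  \cost(s,r)=\alpha^{\theta(\sigma)+\eps}(s+\alpha^\sigma r),
\]
which is linear in $(s,r)$. It satisfies
$\cost(q,p)=2\alpha^{\theta(\sigma)+\eps}q$ and, by \eqref{eq:theta},
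$\cost(s,r)\ge\alpha s+\alpha^{\omega-1+\eps}r$.

\subsection{Two known algorithms}

We use the following results as black boxes. For $\delta\in\Z^\beta$, let
$\V_\delta=\{\lambda\in\K[x]^\beta\mid\deg\lambda_i<\delta_i\text{ for all }i\}$.

\begin{theorem}[{\cite[Thm.~1.1 and Sec.~5]{KN26}}]
\label{thm:KN}
For an $s\times r$ Cauchy-like matrix given by a generator of length $\beta$,
linear systems, as well as Problems~\ref{pbm:solve} and~\ref{pbm:kernel}, can be
solved deterministically in $\sO(\beta^{\omega-1+\eps}(s+r))$ operations. The
nullspace basis consists of the vectors $D(\vy)^kb_i$, $0\le k<\delta_i$, for at
most $\beta+1$ computed vectors $b_i$ and integers $\delta_i$. It comes with a
Vandermonde-like generator of length at most $\beta+1$.
\end{theorem}

\begin{theorem}[{\cite[Thm.~1.3]{JNSV16}, \cite[Thm.~1.4]{JNSV17}}]
\label{thm:popov}
Given $r\ge1$ distinct points $x_t$, vectors $f_t\in\K^{1\times\beta}$, and
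$\delta\in\Z^\beta$, the $(-\delta)$-Popov basis $P$ of the module
$\{\lambda\in\K[x]^\beta\mid f_t\lambda(x_t)=0\text{ for all }t\}$ can be computed
deterministically in $\sO(\beta^{\omega-1+\eps}r)$ operations.
\end{theorem}

We need two properties of this basis. First,
$P=\operatorname{diag}(x^{\rho_i})+P_0$, where row $i$ of $P_0$ has degree less
than $\rho_i$ and $\sum_i\rho_i\le r$. Second, by the predictable degree property,
$P\mu\in\V_\delta$ if and only if $\mu\in\V_{\delta-\rho}$.

\subsection{Products with a tall factor}

The next three lemmas treat dense, polynomial, and Cauchy-like matrices in turn.

\begin{lemma}
\label{lem:dense}
Let $r,\beta\in O(\alpha)$ and $s\ge1$. The products $\langle s,r,\beta\rangle$
and $\langle s,\beta,r\rangle$ cost $O(\cost(s,r))$ operations, with a constant
independent of $\sigma$.
\end{lemma}

\begin{proof}
By blocking and padding, assume $r\le\beta=\alpha$. Choose $\sigma_0$ with
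$\theta(\sigma_0)\le\inf\theta+\eps/2$. The claim for $(\sigma_0,\eps/2)$ implies
the claim for $(\sigma,\eps)$ whenever $\sigma\ge\sigma_0$. So we may assume that
$\sigma$ is bounded.

Cut the left factor into at most $s/(r\alpha^\sigma)+1$ blocks of
$\lceil r\alpha^\sigma\rceil$ rows. Since $\xi_1+\xi_2\ge1$ on $\Xi$, the product
for one block has asymptotic rank at most
\[
  2\max_{\xi\in\Xi}\,(r/\alpha)^{\xi_1+\xi_2}\alpha^{(1+\sigma)\xi_1+\xi_2+\xi_3}
  \le2r\alpha^{\theta(\sigma)+\sigma}.
\]
Its dimensions are bounded powers of $\alpha$. Rounding their exponents up to a
fine finite grid shows that its arithmetic cost is larger by a factor at most
$O(\alpha^\eps)$. Summing over the blocks gives the first claim. The second is
proved in the same way, using $\xi_1+\xi_3\ge1$.
\end{proof}

\begin{lemma}
\label{lem:eval}
Let $P$ be a polynomial matrix of degree less than $d$ and of size
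$\ell\times\beta$ or $\beta\times\ell$, with $\ell,\beta\in O(\alpha)$. Given $s$
distinct points $x_t$ and row vectors $f_t$, all the vectors $f_tP(x_t)$ can be
computed in $\sO(\cost(s,\ell d))$ operations.
\end{lemma}

\begin{proof}
Split the points into $\lceil s/d\rceil$ groups of size at most $d$. In each
group, interpolate the $f_t$ by a row of polynomials of degree less than $d$.
Stack these rows, multiply the result by $P$, and evaluate each row of the product
on its own group. By evaluation and interpolation at $2d$ points, the
multiplication reduces to $2d$ scalar matrix products. By Lemma~\ref{lem:dense},
these cost $O(d\,\cost(\lceil s/d\rceil,\ell))=O(\cost(s,\ell d))$. All
evaluations and interpolations cost $\sO(\alpha(s+\ell d))$.
\end{proof}

The splitting in the next proof adapts the one used for square matrices in
\cite{BJS08,BJMS17}.

\begin{lemma}
\label{lem:product}
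Let $C$ be an $s\times r$ Cauchy-like matrix with a generator $(G,H)$ of length
$O(\alpha)$, and let $B$ have $r$ rows and $O(\alpha)$ columns. Then $CB$ can be
computed in $\sO(\cost(s,r))$ operations.
\end{lemma}

\begin{proof}
Let $f=\prod_j(x-y_j)$. Interpolate a column $h$ and a row $b$ of polynomials of
degree less than $r$, with $h(y_j)=f'(y_j)H_{j*}^\T$ and $b(y_j)=B_{j*}$. Row $t$
of $CB$ is $G_{t*}$ times the value at $x_t$ of
\[
  \sum_j\frac{H_{j*}^\T B_{j*}}{x-y_j}=\frac{hb}{f}-Q,
  \qquad\text{where }Q=(hb)\quo f .
\]
The first term has rank one, so its contribution costs $\sO(\alpha(s+r))$. Let $d$
be the least power of two with $d\ge r$. Expanding $h/f$ at infinity shows that
$Q=(RS)\quo x^d$, where $R=(x^dh)\quo f$ and $S=b$ have degree less than $d$.

For any matrices $R=R_0+x^kR_1$ and $S=S_0+x^kS_1$ whose four parts have degree
less than $k$,
\[
  (RS)\quo x^{2k}=R_1S_1+
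  \Bigl(\begin{bmatrix}R_0&R_1\end{bmatrix}
        \begin{bmatrix}S_1\\S_0\end{bmatrix}\Bigr)\quo x^k .
\]
Each use of this identity doubles the inner dimension and halves the degree bound,
so their product remains $d$. We iterate until the degree bound is $1$ or the
inner dimension reaches $\alpha$. In the first case the remaining quotient is
zero. In the second case we compute it explicitly, in
$\sO(\alpha^{\omega-1+\eps}r)$ operations; its degree is less than $d/\alpha$. We
then apply Lemma~\ref{lem:eval} to this quotient, and to both factors of each of
the $O(\log\alpha)$ terms $R_1S_1$. Each application costs $\sO(\cost(s,r))$.
\end{proof}

\subsection{Computing a row basis}

A \emph{row basis} of a matrix is a set of indices of rows forming a basis of its
row space. We first change coordinates, so that the rows become evaluations of
polynomial vectors.

\begin{lemma}
\label{lem:topade}
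Let $C$ be as in Lemma~\ref{lem:product}. In $\sO(\cost(s,r))$ operations one can
compute $\beta\in O(\alpha)$, $\delta\in\Z^\beta$, and
$f_1,\dots,f_s\in\K^{1\times\beta}$ such that the linear forms
$\lambda\mapsto f_t\lambda(x_t)$ on $\V_\delta$ satisfy the same linear relations
as the rows of $C$.
\end{lemma}

\begin{proof}
If $r$ is less than the generator length, take $f_t=C_{t*}$ and
$\delta=(1,\dots,1)$, computing $C=CI_r$ by Lemma~\ref{lem:product}. Otherwise,
consider $H^\T$. It has $O(\alpha)$ rows, so it is Cauchy-like for auxiliary row
points and the column points $\vy$, with a generator whose first factor is the
identity. Theorem~\ref{thm:KN} gives a basis $(D(\vy)^kb_i)_{i,\,k<\delta_i}$ of
$\ker H^\T$.

Complete it to a basis of $\K^r$ by the unit vectors indexed by a column basis of
$H^\T$, found by dense elimination \cite{IMH82}. Regard these as further vectors
$b_i$, with $\delta_i=1$. There are now $\beta\in O(\alpha)$ vectors $b_i$,
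obtained in $\sO(\alpha^{\omega-1+\eps}r)$ operations.

For $u\in\ker H^\T$, the displacement equation gives $CD(\vy)u=D(\vx)Cu$. Hence
$CD(\vy)^kb_i=D(\vx)^kCb_i$ for $k<\delta_i$. Let $f_t$ be row $t$ of
$C[b_1\ \cdots\ b_\beta]$, computed by Lemma~\ref{lem:product}. The map
$\lambda\mapsto\sum_i\lambda_i(D(\vy))b_i$ is an isomorphism $\V_\delta\to\K^r$,
and its composition with row $t$ of $C$ is $\lambda\mapsto f_t\lambda(x_t)$.
\end{proof}

Algorithm~\ref{algo:rowbasis} follows the divide and conquer scheme of
\cite{BL94,JNSV16}. The difference is that it builds each Popov basis from the
independent rows only.

\begin{algorithm}[ht]
\caption{\texttt{RowBasis}$(E,(f_t)_{t\in E},\delta)$}
\label{algo:rowbasis}
\begin{algorithmic}[1]
\Require a nonempty index set $E$, vectors $f_t\in\K^{1\times\beta}$, and
$\delta\in\Z^\beta$
\Ensure $I\subseteq E$ indexing a basis of the span of the forms
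$\lambda\mapsto f_t\lambda(x_t)$ on $\V_\delta$, for $t\in E$
\If{$E=\{t\}$}
  \State \Return $\{t\}$ if $f_{t,i}\ne0$ for some $i$ with $\delta_i>0$, and
  $\emptyset$ otherwise
\EndIf
\State split $E$ into halves $E_1$ and $E_2$
\State $I_1\gets$ \texttt{RowBasis}$(E_1,(f_t)_{t\in E_1},\delta)$
\State $P\gets$ the $(-\delta)$-Popov basis for $(x_t,f_t)_{t\in I_1}$, with
diagonal degrees $\rho$ \Comment{identity if $I_1=\emptyset$}
\State $f'_t\gets f_tP(x_t)$ for all $t\in E_2$
\State \Return $I_1\cup{}$\texttt{RowBasis}$(E_2,(f'_t)_{t\in E_2},\delta-\rho)$
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:rowbasis}
A row basis of an $s\times r$ Cauchy-like matrix with a generator of length
$O(\alpha)$ can be computed deterministically in $\sO(\cost(s,r))$ operations.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:topade} and then Algorithm~\ref{algo:rowbasis}. The base case
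is clearly correct. In the recursive case, $\mu\mapsto P\mu$ maps
$\V_{\delta-\rho}$ bijectively onto the common kernel in $\V_\delta$ of the forms
indexed by $I_1$. The second call therefore selects a basis of the restrictions of
the remaining forms to this kernel. Together with $I_1$, this is a basis of all
the forms.

For the cost, let $r_1=|I_1|>0$. By Theorem~\ref{thm:popov}, $P$ is found in
$\sO(\alpha^{\omega-1+\eps}r_1)$ operations. To apply it, we use partial
linearization \cite{Sto06}. Let $d=\lceil r_1/\beta\rceil$, and cut row $i$ of
$P_0$ into $\lceil\rho_i/d\rceil$ rows of degree less than $d$. This gives a
matrix $\hat P$ with $\ell\le2\beta$ rows and $\ell d\le4r_1$. Then
\[
  f_tP(x_t)=f_t\operatorname{diag}(x_t^{\rho_i})+\hat f_t\hat P(x_t),
\]
where $\hat f_t$ has the entries $f_{t,i}x_t^{dk}$ for
$0\le k<\lceil\rho_i/d\rceil$. By Lemma~\ref{lem:eval}, the work outside the
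recursive calls is $\sO(\cost(|E|,r_1))$.

At a fixed depth of the recursion, the sets $E$ are disjoint, and the sets $I_1$
are disjoint subsets of the final output, which has at most $r$ elements. Since
$\cost$ is linear, each of the $O(\log s)$ levels costs $\sO(\cost(s,r))$.
\end{proof}

\subsection{Systems and nullspaces}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i)]
By Lemma~\ref{lem:change}, we replace $A$ by the Cauchy-like matrix $C=VAW^{-1}$,
$AW^{-1}$, or $A$, with a generator $(G,H)$ of length $\beta\le\alpha+2$.
Right-hand sides and solutions are converted in quasilinear time. We will find a
basis $K$ of $\ker C$ with a generator of length at most $\beta+1$ for
$K-D(\vy)KZ^\T$. In the first two cases, $W^{-1}K$ is then a basis of $\ker A$.
Identity \eqref{eq:TV}, applied to $W^{-1}K$ and the points $\vy$, gives it a
Toeplitz-like generator of length at most $\beta+2$ in $\sO(\alpha q)$ operations.

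\emph{The case $m\ge n$.}
Compute a row basis of $C$ by Proposition~\ref{prop:rowbasis}, and extend it to a
set $I$ of $n$ rows. Then $\ker C_{I*}=\ker C$, and Theorem~\ref{thm:KN} computes
$K$. This also solves Problem~\ref{pbm:solve} for $v=0$. If $Cu=v$ is consistent,
then every solution of $C_{I*}u=v_I$ solves it. So, for $v\ne0$, it suffices to
solve this subsystem and check the result.

\emph{The case $m<n$.}
The matrix $C^\T$ is Cauchy-like with generator $(-H,G)$. Compute a row basis $J$
of $C^\T$, and then a row basis $I$ of $C_{*J}$. The matrix $C_{IJ}$ is invertible
(possibly empty), of order at most $p$. For $v\ne0$, Problem~\ref{pbm:solve}
reduces to the system with matrix $C_{*J}$, which Theorem~\ref{thm:KN} solves. It
remains to find $K$.

We first compute $Y_1=C_{IJ}^{-1}G_{I*}$ and $Y_2=C_{IJ}^{-\T}H_{J*}$. With $\beta$
auxiliary column points, $[C_{IJ}\ \,G_{I*}]$ is Cauchy-like with a generator of
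length $2\beta$. Its nullspace has dimension $\beta$. Theorem~\ref{thm:KN} gives a
basis $\bigl[\begin{smallmatrix}K_1\\K_2\end{smallmatrix}\bigr]$ of it, which we
write out explicitly. The $\beta\times\beta$ block $K_2$ is invertible, and
$Y_1=-K_1K_2^{-1}$. The matrix $Y_2$ is found in the same way. This costs
$\sO(\alpha^{\omega-1+\eps}p)$.

Let $J'$ be the complement of $J$, and let $S=C_{IJ}^{-1}C_{IJ'}$; we do not
compute $S$. The displacement equations of $C_{IJ}$ and of $C_{IJ'}=C_{IJ}S$ give
\[
  D(\vy_J)S-SD(\vy_{J'})=Y_1Y_3^\T,
  \qquad\text{where }Y_3=H_{J'*}-C_{IJ'}^\T Y_2 .
\]
By Lemma~\ref{lem:product}, $Y_3$ is obtained in $\sO(\cost(q,p))$ operations.
Listing the rows in $J$ first, the matrix
$K_0=\bigl[\begin{smallmatrix}-S\\\mathrm{Id}\end{smallmatrix}\bigr]$ is a basis
of $\ker C$. So is $K=K_0V'$, where $V'=V(\vy_{J'})$. Since
$V'-D(\vy_{J'})V'Z^\T=\mathbf 1\ve_1^\T$, we get
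\[
  K-D(\vy)KZ^\T=(K_0\mathbf 1)\,\ve_1^\T
     +\begin{bmatrix}Y_1\\0\end{bmatrix}(ZV'^{\T}Y_3)^\T .
\]
This generator has length $\beta+1$. Computing it takes $\beta$ products by
$V'^{\T}$, one product by $C_{IJ'}$, and one system with matrix $C_{IJ}$. The
nonzero vector $K_0\mathbf 1$ solves Problem~\ref{pbm:solve} for $v=0$.

In both cases, the total cost is
$\sO(\cost(q,p))=\sO(\alpha^{\theta(\sigma)+\eps}q)$.
\end{proof}

Finally, for a single solution of a tall system, a random structured multiplier in
the style of \cite{Kal94} replaces the search for a row basis.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii)]
Pass to the Cauchy-like matrix $C$ as above. Take a list $\vz$ of $n+1$ auxiliary
points. Draw the entries of $\rho\in\K^m$ independently and uniformly from a fixed
set of $2(n+1)$ elements, and let $R=[\rho_t/(z_i-x_t)]_{i,t}$. Then
\[
  D(\vz)RC-RCD(\vy)=\mathbf 1\,(C^\T\rho)^\T+(RG)H^\T ,
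\]
and this generator of $RC$ is computed in $\sO(\alpha m)$ operations. Solve
Problem~\ref{pbm:solve} for $RCu=Rv$ by Theorem~\ref{thm:KN}. If this system has
no nonzero solution, then neither has $Cu=v$. Otherwise, check the returned vector
against $Cu=v$; output it if it passes, and answer ``fail'' if not. The answer is
never wrong, and the cost is as claimed.

Let $r\le n+1$ be the rank of $[C\ \,v]$. Every square submatrix of a Cauchy
matrix is invertible. So, by the Cauchy--Binet formula, some $r\times r$ minor of
$R[C\ \,v]$ is a nonzero polynomial of degree $r$ in $\rho$. It is nonzero at the
chosen $\rho$ with probability at least $1/2$. In that event the two systems have
the same solutions, and the algorithm does not fail.
\end{proof}

\end{document}
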